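# Peano's Theorem for Arc Hamiltonian Systems of Bayesian Inference: Counterexamples and a Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matsubara (2023) constructed flows of compatible saddle Hamiltonians with locally Lipschitz first variation, and applied them to a space of negative log-likelihoods $f$ and priors $P$ normed by a weight $w$. This paper asks how far the Lipschitz condition can be weakened on that space without losing local existence. First, we construct perturbations of the minimum free energy, with arbitrarily small mixing weight, that have no solution on any time interval. On a non-discrete parameter space, this can happen at any prescribed initial state with a continuous first variation. At any state with $\inf(1+f)/w=0$, it can happen with any prescribed concave modulus of continuity that violates Osgood's condition. Second, we prove that continuity alone gives a solution when the parameter space is discrete, $\inf(1+f)/w>0$ and the prior has full support, although the state space need not be locally compact. For priors of full support, these results determine exactly where Peano's theorem holds, for every Polish parameter space and every weight.

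## 1. Introduction

Bayesian inference turns a prior $P$ on a parameter space $\Theta$ and a negative log-likelihood $f$ into the posterior $P_*=f_*P$, where $f_*=e^{-f}/\int e^{-f}dP$. Matsubara (2023) showed that this update is part of a Hamiltonian structure. The *minimum free energy*

$$H_0(f,P)=-\log\int e^{-f}dP-\int f\,dP$$

is concave in $f$ and convex in $P$, and its symplectic variation is $(f+f_*,\,P_*-P)$. He developed *arc Hamiltonian systems* to handle such saddle functions. Their existence theory (his Theorems 2 and 4) requires the symplectic variation to be locally Lipschitz.

It is not evident that this requirement is needed. In finite dimensions, Peano's theorem gives existence under continuity, and Rockafellar (1970) treats saddle Hamiltonians that are not even differentiable. For general vector fields in infinite dimensions, Peano's theorem fails in $c_0$ (Dieudonné, 1950) and in every infinite-dimensional Banach space (Godunov, 1975). Shkarin (2003) showed that Osgood's condition is sharp for existence in spaces having an infinite-dimensional complemented subspace with an unconditional basis. Hájek and Johanis (2010) constructed continuous fields without any solution in spaces with an infinite-dimensional separable quotient. Recent sharpness results for Osgood's condition with divergence-free fields concern uniqueness for transport equations (Colombo and Kumar, 2026; Liss, Luan and Tan, 2026). None of these counterexamples is required to come from a saddle Hamiltonian or to preserve probability measures.

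We shall see that these constraints change the answer. Let $w\ge1$ be the weight that defines the norms, and let $P_0$ have full support. Every compatible saddle Hamiltonian with continuous symplectic variation has a local solution from $(f_0,P_0)$ if and only if

$$\Theta\text{ is discrete}\qquad\text{and}\qquad\inf_\Theta\frac{1+f_0}{w}>0.\tag{1}$$

When (1) fails, we construct counterexamples of the form $(1-\varepsilon)H_0+\varepsilon H_1$ with $\varepsilon>0$ arbitrary. Their updating rule is an $\varepsilon$-contamination of Bayes' rule. When the second condition in (1) fails, the counterexample can have any concave modulus of continuity that violates Osgood's condition. At those states, the Lipschitz hypothesis can therefore be weakened to Osgood's and no further. Such states are ordinary: with $\Theta=\mathbb R$ and $w=1+|\theta|^p$ for $p>2$, they include the normal location model with a normal prior.

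When (1) holds, convexity supplies the compactness that the state space lacks. The proof uses a local form of the Lebesgue property of convex risk measures (Jouini, Schachermayer and Touzi, 2006; Delbaen, 2009). It also uses a Grönwall inequality for a measure of non-compactness, a technique that goes back to Ambrosetti (1967). The new step is to derive that inequality from the saddle property, without any Lipschitz assumption.

Section 2 fixes the setting. Section 3 presents the counterexamples. Section 4 gives the existence theorem and the classification, and Section 5 concludes. The main proofs are in the appendices.

## 2. Background

Section 2.1 introduces notation. Section 2.2 recalls arc Hamiltonian systems on the state space of Bayesian inference. Section 2.3 records what classical arguments give.

### 2.1. Notations and Terminologies

**Measure-Theoretic.** Let $\Theta$ be a Polish space and let $w:\Theta\to[1,\infty)$ be continuous. For a function $f$ and a signed measure $P$, put

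$$\|f\|=\sup_\Theta|f|/w,\qquad\|P\|=\int w\,d|P|,\qquad\langle f,P\rangle=\int f\,dP.$$

Pairs carry the sum of the two norms. The state space $M$ consists of the pairs $(f,P)$ of finite norm such that $f$ is continuous, $f\ge\log w$, and $P$ is a probability measure. It is convex and complete (Matsubara, 2023, Proposition 1). We call $\Theta$ *discrete* if all its points are isolated. It is then countable.

**Functional-Analytic.** A *modulus* is a continuous, concave, non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is *Osgood* if $\int_0^1dr/\omega(r)=\infty$. A modulus equal to $r\log(1/r)$ near $0$ is Osgood. One equal to $r^\alpha$ with $0<\alpha<1$, or to $r\log^{1+\delta}(1/r)$ with $\delta>0$, is not. Throughout, $r_k=2^{-k}$.

### 2.2. Arc Hamiltonian Systems

A function $H:M\to\mathbb R$ is *saddle* if it is concave in $f$ and convex in $P$. A *symplectic variation* of $H$ assigns to each $(f,P)\in M$ a pair $\partial H=(a,b)$ of finite norm such that, for all $(g,Q)\in M$,

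$$\frac{d}{ds}\Big|_{0^+}H(f+s(g-f),P)=\langle g-f,b\rangle,\qquad\frac{d}{ds}\Big|_{0^+}H(f,P+s(Q-P))=-\langle a,Q-P\rangle.$$

These identities determine $a$ only up to an additive constant, so a choice of $\partial H$ is part of the data. The Hamiltonian is *compatible* if $X+\partial H(X)\in M$ for every $X\in M$. In that case $P+b$ is a probability measure, which plays the role of the posterior.

**Definition 1 (Classes of Hamiltonians).** Let $\mathcal H$ be the class of compatible saddle Hamiltonians with continuous symplectic variation. For a modulus $\omega$, let $\mathcal H_\omega$ be the subclass for which every bounded $B\subset M$ admits a constant $C_B$ with

$$\|\partial H(X)-\partial H(Y)\|\le C_B\,\omega(\|X-Y\|)\qquad(X,Y\in B).$$

Both classes are convex. The minimum free energy $H_0$ is saddle and compatible (Matsubara, 2023, Propositions 2 and 3). The local Lipschitz constants in the proof of his Theorem 6 are bounded in terms of $\|f\|$ and $\|P\|$. Hence $H_0\in\mathcal H_\omega$ for every $\omega$.

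**Definition 2 (Solution).** A *solution* of $H$ from $X_0$ is a continuous curve $(X_t)_{0\le t<T}$ in $M$, with $T>0$, that starts at $X_0$ and satisfies the arc Hamilton equation

$$\|X_{t+s}-X_t-s\,\partial H(X_t)\|=o(s)\qquad(s\to0^+)$$

at every $t$.

For $H\in\mathcal H$, this says that the curve is $C^1$ and $\dot X_t=\partial H(X_t)$. A *flow* in Matsubara's terminology is a solution that is also unique.

**Remark 1.** We discuss local existence only. Local Lipschitz continuity does not by itself give the global existence stated in Theorems 1 and 4 of Matsubara (2023). For example, the saddle function $(z^4-x^4)/4$ on $\mathbb R^2$ has the solution $x_t=-z_t=(1-2t)^{-1/2}$. This remark does not concern the particular Hamiltonian $H_0$.

### 2.3. Osgood's Condition

The following proposition adapts standard arguments, and we include it for completeness.

**Proposition 1.** *Every solution of a Hamiltonian $H\in\mathcal H$ conserves $H$. If $\omega$ is Osgood, every $H\in\mathcal H_\omega$ has a unique local solution from every state in $M$.*

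*Proof.* See Appendix A. ∎

## 3. Systems without Solutions

This section constructs Hamiltonians $H_1$ for which the mixtures

$$H^\varepsilon=(1-\varepsilon)H_0+\varepsilon H_1,\qquad0<\varepsilon\le1,$$

have no solution. The posterior $P+b$ of $H^\varepsilon$ equals $(1-\varepsilon)P_*+\varepsilon Q$ for a probability measure $Q=Q(f,P)$. Section 3.1 reduces the construction to sequence spaces. Sections 3.2 and 3.3 treat the two ways in which (1) can fail.

### 3.1. Canonical Coordinates

Fix a point $o\in\Theta$, a countable set $J$, points $\theta_j\in\Theta$, and continuous functions $\chi_j$ such that

$$0\le\chi_j\le w,\qquad\chi_j(\theta_j)=w(\theta_j),\qquad\chi_j(o)=0,\qquad\chi_j\chi_{j'}=0\quad(j\ne j').$$

Define

$$\mu_j=\frac{\delta_{\theta_j}-\delta_o}{w(\theta_j)},\qquad x_j=\langle f,\mu_j\rangle,\qquad z_j=\langle\chi_j,P\rangle.$$

The map $(f,P)\mapsto(x,z)$ is linear and bounded into $\ell^\infty(J)\times\ell^1(J)$. The image $M'$ of $M$ is a product of convex sets, on which $z\ge0$.

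**Definition 3 (Admissibility).** A function $h:M'\to\mathbb R$ is *admissible* if the following hold.

1. It is concave in $x$ and convex in $z$.
2. Its derivatives along segments are given by a continuous gradient $(h_x,h_z):M'\to\ell^1\times\ell^\infty$.
3. We have $h_x\ge0$, $\|h_x\|_1\le1$ and $h_z\le0$.
4. Either $h_z$ takes values in $c_0$, or the family $(\chi_j)$ is locally finite.

**Lemma 1.** *If $h$ is admissible, then*

$$H_1(f,P)=f(o)-\langle f,P\rangle+h(x,z)$$

*belongs to $\mathcal H$. It belongs to $\mathcal H_\omega$ if, on the image of each bounded subset of $M$, the gradient of $h$ has a multiple of $\omega$ as a modulus of continuity. Along any solution of $H^\varepsilon$ on a compact interval,*

$$\dot x_j=x_j+e_j(t)-\varepsilon h_{z_j},\qquad\dot z_j=\lambda_j(t)z_j+\varepsilon h_{x_j},\tag{2}$$

*where $|e_j|\le C\min\{|x_j|,1/w(\theta_j)\}$ and $|\lambda_j|\le C$, with $C$ independent of $j$ and $t$.*

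*Proof.* See Appendix B.1. ∎

The measures $\mu_j$ annihilate constants. Hence (2), and both theorems below, are unaffected by the choice of the additive constant in $a$.

### 3.2. Non-Discrete Parameter Spaces

A single accumulation point in $\Theta$ defeats Peano's theorem at every state.

**Theorem 1.** *Suppose that $\Theta$ is not discrete. For every $(f_0,P_0)\in M$ there is $H_1\in\mathcal H$ such that, for every $\varepsilon\in(0,1]$, the Hamiltonian $H^\varepsilon$ has no solution from $(f_0,P_0)$.*

*Proof.* See Appendix B.2. ∎

As in Dieudonné's example, infinitely many coordinates are driven away from zero together, so that $f_t$ loses continuity. In a Hamiltonian system, using one coordinate of $f$ to drive another also moves probability mass, and convexity makes this mass weaken the drive. We control this feedback by arranging the coordinates in finite chains, along which the mass scales increase rapidly.

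### 3.3. Negative Log-Likelihoods That Grow More Slowly Than the Weight

Theorem 1 gives no control over the modulus of continuity. When the growth condition in (1) fails, we can reach the exact threshold. One Hamiltonian then serves for a whole class of initial states.

**Assumption 1.** The function $u:\Theta\to[1,\infty)$ satisfies $\inf u/w=0$. The function $\kappa:[1,\infty)\to[1,\infty)$ is non-decreasing and unbounded.

Let $M(u,\kappa)$ be the set of $(f,P)\in M$ with $\sup f/u<\infty$ and $\int w\,\kappa(w)\,dP<\infty$.

**Theorem 2.** *Suppose Assumption 1, and let $\omega$ be a modulus that is not Osgood. There is $H_1\in\mathcal H_\omega$ such that, for every $\varepsilon\in(0,1]$, the Hamiltonian $H^\varepsilon$ has no solution from any state in $M(u,\kappa)$.*

*Proof.* See Appendix B.3. ∎

The Hamiltonian is built from rescaled free energies, one for each scale $r_k$. The $k$-th of them acts during its own time slot. It copies a distribution of mass from one region of $\Theta$ to the next and amplifies it. Failure of Osgood's condition allows infinitely many slots to accumulate at $t=0$. The distribution is copied almost unchanged, yet each of its coordinates is absent from all sufficiently early stages. This is the contradiction behind the fixed-point-free shift of Kakutani (1943).

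**Remark 2.** Let $\Theta=\mathbb R^d$ and $w=1+|\theta|^p$ with $p>0$. Take $u=w/\log(ew)$ and $\kappa(s)=\log(es)$. Then $M(u,\kappa)$ contains every state in which $f$ grows at most like $|\theta|^q$ for some $q<p$ and $P$ has a moment of some order above $p$. After a constant is added to $f$, this covers both examples on $\Theta=\mathbb R$ in Matsubara (2023, Section 4.4): the normal location model when $p>2$, and the Cauchy location model when $p\le2$.

## 4. Existence under Continuity

Section 4.1 shows that continuity suffices under (1) when the prior has full support. Section 4.2 combines this with the counterexamples.

### 4.1. Discrete Parameter Spaces

**Theorem 3.** *Let $H\in\mathcal H$, and let $(f_0,P_0)\in M$ satisfy (1). Suppose that at least one of the following holds:*

*(a) $P_0$ has full support;*

*(b) $\partial H$ is uniformly continuous on bounded sets.*

*Then $H$ has a local solution from $(f_0,P_0)$, and this solution conserves $H$.*

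*Proof.* See Appendix C. ∎

Uniqueness is not asserted. When $\Theta$ is infinite, $M$ is not locally compact, and the theorem assumes no compactness of $\partial H$. When $w$ is bounded, the growth condition in (1) holds automatically.

### 4.2. Classification

**Corollary 1 (Continuity).** *Let $(f_0,P_0)\in M$, where $P_0$ has full support. Every $H\in\mathcal H$ has a solution from $(f_0,P_0)$ if and only if (1) holds.*

**Corollary 2 (Moduli).** *Let $(f_0,P_0)\in M$ and let $\omega$ be a modulus.*

1. *If $\inf(1+f_0)/w=0$, then every $H\in\mathcal H_\omega$ has a solution from $(f_0,P_0)$ if and only if $\omega$ is Osgood.*
2. *If (1) holds, then every $H\in\mathcal H_\omega$ has a solution from $(f_0,P_0)$, whatever $\omega$ is.*

*Proof of Corollaries 1 and 2.* Suppose that $\inf(1+f_0)/w=0$, and take $u=1+f_0$. Since $w$ is $P_0$-integrable, some $\kappa$ as in Assumption 1 satisfies $\int w\kappa(w)\,dP_0<\infty$. Hence Theorem 2 applies to $(f_0,P_0)$. The remaining implications are Theorem 1, Theorem 3 and Proposition 1. ∎

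## 5. Conclusion

This paper made two contributions. First, it constructed perturbations of the minimum free energy without solutions. They show that Osgood's condition is the exact threshold for existence at every state with $\inf(1+f_0)/w=0$. Second, it proved a Peano theorem for saddle Hamiltonians on discrete parameter spaces. Together, these identify the states with a fully supported prior at which continuity suffices.

Two cases remain open. If $\Theta$ is not discrete and $\inf(1+f_0)/w>0$, continuity is insufficient and Osgood's condition is sufficient, but we do not know whether Hölder continuity suffices. We also do not know whether Theorem 3 holds when both (a) and (b) are dropped.

## Appendix A. Proof of Proposition 1

The first part follows the convexity argument of Matsubara (2023, Theorem 3). Let $X=(f,P)$ and $Y=(g,Q)$. By concavity, $H(g,Q)-H(f,Q)$ lies between $\langle g-f,b(g,Q)\rangle$ and $\langle g-f,b(f,Q)\rangle$. By convexity, $H(f,Q)-H(f,P)$ lies between $-\langle a(f,P),Q-P\rangle$ and $-\langle a(f,Q),Q-P\rangle$. Continuity of $\partial H$ gives

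$$H(Y)-H(X)=\langle g-f,b(X)\rangle-\langle a(X),Q-P\rangle+o(\|Y-X\|).$$

Along a solution, the derivative of $H$ is therefore $\langle a,b\rangle-\langle a,b\rangle=0$.

For the second part, put $[s]_m=\lfloor ms\rfloor/m$ and define the Euler polygons

$$X^m_t=X_0+\int_0^t\partial H\big(X^m_{[s]_m}\big)\,ds.\tag{3}$$

They lie in $M$ by compatibility and convexity. Let $K\ge1$ bound $\|\partial H\|$ within distance $1$ of $X_0$. On $[0,1/K]$, the polygons stay in this ball and are $K$-Lipschitz. By subadditivity of $\omega$, the function $v(t)=\|X^m_t-X^n_t\|$ satisfies

$$v(t)\le\delta+C\int_0^t\omega(v(s))\,ds,\qquad\delta=C\,\omega(K/m+K/n).$$

Let $V(t)$ be the right-hand side. Then $V'\le C\omega(V)$, so $\int_\delta^{V(t)}dr/\omega(r)\le Ct$. Osgood's condition forces $V\to0$ uniformly as $\delta\to0$. The polygons thus converge uniformly, and their limit is a solution. The distance between two solutions satisfies the same inequality for every $\delta>0$, which gives uniqueness. ∎

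## Appendix B. Proofs for Results in Section 3

### B.1. Proof of Lemma 1

The function $H_1$ is saddle, and a symplectic variation is

$$a=f-\sum_jh_{z_j}\chi_j,\qquad b=\delta_o-P+\sum_jh_{x_j}\mu_j.$$

We have $\|\sum\alpha_j\chi_j\|\le\|\alpha\|_\infty$ and $\|\sum\alpha_j\mu_j\|\le2\|\alpha\|_1$. Hence $\partial H_1$ inherits continuity, or the modulus $\omega$, from the gradient of $h$.

By item 4 of Definition 3, $a$ is a continuous function on $\Theta$. By item 3, $a\ge0$. The measure $P+b$ has total mass one. It gives the points $\theta_j$ the non-negative masses $h_{x_j}/w(\theta_j)$, whose sum is at most one, and puts the rest at $o$. Thus $H_1$ is compatible.

To obtain (2), pair the equation for $\dot f$ with $\mu_j$ and the equation for $\dot P$ with $\chi_j$. Note that $\langle\chi_j,\mu_{j'}\rangle$ is $1$ for $j=j'$ and $0$ otherwise. This gives (2) with

$$e_j=(1-\varepsilon)\frac{f_*(\theta_j)-f_*(o)}{w(\theta_j)},\qquad\lambda_jz_j=\int\chi_j\big((1-\varepsilon)f_*-1\big)\,dP.$$

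By Jensen's inequality, $1/\int e^{-f}dP\le e^{\langle f,P\rangle}$, which is bounded on a compact time interval. Since $f\ge0$, we get $0\le f_*\le C$ and $|f_*(\theta_j)-f_*(o)|\le C|f(\theta_j)-f(o)|$. The stated bounds follow. ∎

### B.2. Proof of Theorem 1

*Construction.* Let $\beta:\mathbb R\to[0,1]$ be smooth, with $\beta=0$ on $(-\infty,0]$ and $\beta=1$ on $[1,\infty)$. Define $\varphi$ by $\varphi(1)=0$ and $\varphi'(v)=-\int_v^\infty|\beta''|$. Put $B=2\int|\beta''|\ge1$. For every $\lambda\in[0,1]$, the function $\varphi+\lambda\beta$ is convex and its derivative lies in $[-B,0]$.

Let $J=\{(k,n):1\le k\le n\}$, and set

$$m_{n,n}=r_n/n,\qquad m_{k,n}=r_k\,m_{k+1,n}/B\quad(k<n).$$

Then $\sum_jm_j\le1$.

Let $o$ be a non-isolated point of $\Theta$. The integral of $w$ against $P_0$ over a punctured ball around $o$ tends to zero with the radius. We can therefore choose successively points $\theta_j\to o$, and functions $\chi_j$ supported in disjoint balls around them, such that the initial state satisfies

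$$|x_{k,n}(0)|\le r_n^2,\qquad z_{k,n}(0)\le m_{k,n}.$$

Since every $f$ is continuous at $o$, we have $x\in c_0(J)$ throughout $M'$. Define

$$h=-\sum_nr_nz_{n,n}-\sum_{k<n}r_km_{k,n}\Big[\varphi\Big(\frac{x_{k+1,n}}{r_k^2}\Big)+\big(1-e^{-z_{k,n}/m_{k,n}}\big)\,\beta\Big(\frac{x_{k+1,n}}{r_k^2}\Big)\Big].$$

*Admissibility.* The $(k,n)$ term of the second sum is bounded by $Cm_{k+1,n}(1+\|x\|_\infty)$, so the series converges. Each term of $h$ is concave in $x$ and convex in $z$. The partial derivatives satisfy

$$0\le h_{x_j}\le m_j,\qquad-h_{z_{n,n}}=r_n,\qquad-h_{z_{k,n}}=r_k\,e^{-z_{k,n}/m_{k,n}}\,\beta(x_{k+1,n}/r_k^2)\quad(k<n).$$

These bounds justify termwise differentiation. They also show that $h_x$ is continuous into $\ell^1$, with norm at most one. For $k<n$,

$$|h_{z_{k,n}}|\le\min\{r_k,\,C|x_{k+1,n}|/r_k\}\le C|x_{k+1,n}|^{1/2}.$$

Hence $h_z\in c_0$. Each coordinate of $h_z$ is continuous. Near a given point, the last bound makes all but finitely many coordinates uniformly small. So $h_z$ is continuous into $c_0$, and $h$ is admissible.

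*Non-existence.* Suppose that $H^\varepsilon$ has a solution on $[0,T]$, where $0<T\le1$. The second equation in (2) gives $z_j\le Cm_j$. The first can be written as $\dot x_j=\lambda'_j(t)x_j+p_j(t)$, with $|\lambda'_j|\le C$ and $p_j\ge0$. There is $c>0$ such that $p_{n,n}\ge cr_n$, and such that $p_{k,n}\ge cr_k$ whenever $k<n$ and $x_{k+1,n}\ge r_k^2$.

We claim that, for a sufficiently large constant $A$,

$$x_{k,n}(t)\ge4r_k^2\qquad\text{for all }k\le n\text{ and }Ar_k\le t\le T.\tag{4}$$

Fix $n$ and argue by downward induction on $k$. We have $p_{k,n}\ge cr_k$ on $[Ar_{k+1},T]$. This is immediate for $k=n$. For $k<n$ it follows from the induction hypothesis, because $4r_{k+1}^2=r_k^2$. For $t\ge Ar_k$, variation of constants then gives

$$e^{-\int_0^t\lambda'_{k,n}}\,x_{k,n}(t)\ge-r_k^2+\tfrac12e^{-C}cA\,r_k^2.$$

This proves (4) for $A$ large, independently of $k$ and $n$.

Choose $k$ with $Ar_k\le T$. Then $x_{k,n}(T)\ge4r_k^2$ for all $n\ge k$, which contradicts $x(T)\in c_0$. ∎

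### B.3. Proof of Theorem 2

We first define the Hamiltonian and prove an intermediate lemma on its regularity.

*Rates.* Rescale $\omega$ so that $\omega(1/2)=1/2$. The sequence $\bar L_k=\min\{\omega(r_k)/r_k,\,k^2\}$, $k\ge1$, is non-decreasing and starts at $1$. Since $\omega$ is not Osgood, $\sum1/\bar L_k<\infty$. Put $L_k=\min_{l\le k}(3/2)^{k-l}\bar L_l$. Then $L_1=1$ and

$$L_k\le L_{k+1}\le\tfrac32L_k,\qquad L_k\le k^2,\qquad L_kr_k\le\omega(r_k),\qquad\sum_k1/L_k<\infty.\tag{5}$$

The last property follows from $1/L_k\le\sum_{l\le k}(2/3)^{k-l}/\bar L_l$. Let $i(k)=\lfloor\log_2L_k\rfloor$. This map is finite-to-one and onto $\{0,1,\dots\}$.

*Slots.* By (5), we can choose $\Delta_k\ge1/L_k$ with $\sum\Delta_k<\infty$ and $L_k\Delta_k\to\infty$. Put $t_k=\sum_{l\ge k}\Delta_l$ and $I_k=(t_{k+1},t_k)$. Fix a convex $C^2$ function $\phi\ge0$ with bounded first and second derivatives, such that $\phi=0$ on $[2/5,3/5]$ and $\phi\ge1$ outside $(1/5,4/5)$. Set

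$$\phi_k(v)=3k\,\phi\big((v-t_{k+1})/\Delta_k\big),\qquad A_k=\sup|\phi_k'|.$$

Then $A_k\le Ck^3$ and $|\phi_k''|\le Ck^5$. Note that $e^{3k}\ge r_k^{-4}$.

*Coordinates.* Let $J$ consist of the pairs $(k,n)$ with $1\le k\le n$, together with the integers $i\ge0$, which will index clocks. Put $\tau_{k,n}=r_n^2$ and $\tau_i=\min\{r_k:i(k)=i\}$. Fix $o\in\Theta$.

By Assumption 1, there is a sequence of points along which $u/w\to0$, and hence $w\to\infty$. From it choose points $\theta_j$ such that $w(o)$ and the numbers $W_j=w(\theta_j)>w(o)$ differ pairwise by at least $2$, and

$$u(\theta_j)/W_j\le\tau_j,\qquad1/\kappa(W_j-1)\le\tau_j.\tag{6}$$

The functions $\chi_j=w\,(1-|w-W_j|)_+$ form a locally finite family as in Section 3.1.

*The Hamiltonian.* Define

$$S_k=\frac1{r_k}\sum_{n>k}z_{k+1,n}\,e^{-x_{k,n}/r_k},\qquad D_k=e^{\phi_k(x_{i(k)})}+S_k,$$

$$h=\eta\Big[-\sum_{i\ge0}z_i+\sum_{k\ge1}r_k^2\big(x_{k,k}+L_kA_k\,x_{i(k)}-L_k\log D_k\big)\Big].$$

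**Lemma 2.** *For sufficiently small $\eta>0$, the function $h$ is admissible and the corresponding $H_1$ belongs to $\mathcal H_\omega$.*

*Proof.* Since $f\ge0$ and $u\ge1$, (6) gives $x_{k,n}\ge-f(o)\tau_{k,n}$. Hence the image of a bounded subset of $M$ lies, for some $R$, in the convex set

$$B_R=\{\|x\|_\infty\le R,\ \ \|z\|_1\le R,\ \ z\ge0,\ \ x_{k,n}\ge-Rr_k\text{ for all }k\le n\}.$$

In this proof, $C$ may depend on $R$. On $B_R$ we have $e^{-x_{k,n}/r_k}\le C$ and $S_k\le C/r_k$. In particular $\log D_k$ grows at most polynomially in $k$, so the series converges.

As a function of $x$, $\log D_k$ is the logarithm of a non-negative combination of exponentials of convex functions, and is therefore convex. It is concave in $z$. Thus $h$ is saddle. Its partial derivatives are, for $n>k$,

$$h_{x_{k,n}}=\eta L_k\frac{z_{k+1,n}\,e^{-x_{k,n}/r_k}}{D_k},\qquad-h_{z_{k+1,n}}=\eta L_kr_k\frac{e^{-x_{k,n}/r_k}}{D_k},\tag{7}$$

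together with $h_{x_{k,k}}=\eta r_k^2$, $h_{z_{1,n}}=0$, $h_{z_i}=-\eta$ and

$$h_{x_i}=\eta\sum_{k:\,i(k)=i}L_kr_k^2\big(A_k-\phi_k'\,e^{\phi_k}/D_k\big).$$

These have the required signs. Moreover,

$$\|h_x\|_1\le\eta\sum_k\big(r_k^2+L_kr_k+2L_kr_k^2A_k\big).$$

The sum is finite and independent of $R$, so the right-hand side is at most one for small $\eta$.

It remains to estimate the modulus. Derivatives are measured in the norm of $\ell^\infty\times\ell^1$. On $B_R$,

$$\|dS_k\|\le Cr_k^{-1}(1+S_k),\qquad\|d^2S_k\|\le Cr_k^{-2}(1+S_k).$$

Since $D_k\ge\max\{1+S_k,e^{\phi_k}\}$, the function $G_k=L_kr_k^2\log D_k$ satisfies

$$\|dG_k\|\le CL_kr_k,\qquad\|d^2G_k\|\le CL_k\Big(k^6r_k^2+\frac{1+S_k}{D_k}\Big).$$

The first bound justifies termwise differentiation. If $x_{i(k)}\notin I_k$, then $D_k\ge r_k^{-4}$. Therefore

$$\|d^2G_k\|\le CL_k\big(r_k+\mathbf 1\{x_{i(k)}\in I_k\}\big).$$

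The intervals $I_k$ are disjoint. So for each $i$, at most one $k$ with $i(k)=i$ has a non-zero indicator, and for this $k$ we have $L_k<2^{i+1}$. It follows that

$$\sum_{k\le K}\|d^2G_k\|\le C+C\sum_{i\le i(K)}2^{i+1}\le CL_K.$$

Take two points of $B_R$ at distance $\delta\in(r_{K+1},r_K]$. By (5), their gradients differ by at most

$$CL_K\delta+C\sum_{k>K}L_kr_k\le CL_Kr_K\le C\omega(\delta).$$

Distances above $1/2$ are covered by the boundedness of the gradient on $B_R$. Lemma 1 now applies. ∎

We turn to the main proof.

*Proof of Theorem 2.* Suppose that $H^\varepsilon$ has a solution on $[0,T]$, where $0<T\le1$, from a state in $M(u,\kappa)$. Its coordinates remain in some $B_R$. Put $\gamma=\varepsilon\eta$. Below, $k$ is sufficiently large. Constants may depend on the solution, but not on $k$, $n$ or $t$. By (6),

$$|x_j(0)|+z_j(0)+|e_j(t)|\le C\tau_j.\tag{8}$$

Since $\Delta_k\ge k^{-2}$, we have $r_k=o(\Delta_k)$.

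*Step 1: The clocks.* By (2) and (8),

$$|x_{i(k)}(t)-\gamma(e^t-1)|\le Cr_k.$$

Define $s_k$ by $\gamma(e^{s_k}-1)=t_k$. Then $s_k\downarrow0$ and $\Delta_k/C\le s_k-s_{k+1}\le C\Delta_k$. The choice of $\phi_k$ gives two facts.

- For $t\notin(s_{k+1},s_k)$, we have $D_k\ge r_k^{-4}$.
- On a subinterval of $(s_{k+1},s_k)$ of length at least $\Delta_k/C$, we have $D_k=1+S_k$.

*Step 2: Estimates outside the slots.* Let $Z_k(t)=(z_{k,n}(t))_{n\ge1}\in\ell^1$, with the entries $n<k$ set to zero. Put

$$y_k=Z_k(s_k),\qquad m_k=\|y_k\|_1.$$

For $t\le s_k$ we have $D_{k-1}\ge r_{k-1}^{-4}$, so (7) gives $|h_{z_{k,n}}|\le Cr_k^2$. By (2) and (8), $|x_{k,n}(t)|\le Cr_k^2$. Hence

$$e^{-x_{k,n}(t)/r_k}=1+O(r_k)\qquad(t\le s_k).\tag{9}$$

For $t\notin(s_{k+1},s_k)$, (7) also gives $\sum_{n\ge k}h_{x_{k,n}}\le Cr_k^2$. Since $\|Z_k(0)\|_1\le Cr_k^2$, we obtain

$$\|Z_k(s_{k+1})\|_1\le Cr_k^2.\tag{10}$$

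Apply the same bound on the source term at level $k+1$. For $t\in[s_{k+1},s_k]$, variation of constants in (2) yields

$$\|Z_{k+1}(t)\|_1\ge m_{k+1}/C,\qquad\|Z_{k+1}(t)-y_{k+1}\|_1\le C(\Delta_km_{k+1}+r_k^2).\tag{11}$$

*Step 3: A lower bound on the mass.* The coordinate $z_{k,k}$ has the constant source $\gamma r_k^2$. Since $s_k\ge k^{-2}/C$,

$$m_k\ge r_k^2s_k/C\ge r_k^3.\tag{12}$$

On the subinterval from Step 1, the coordinates $z_{k,n}$ with $n>k$ have total source $\gamma L_kr_kS_k/(1+S_k)$. There, (9) and (11) give $S_k\ge m_{k+1}/(Cr_k)$. Since $L_k\Delta_k\to\infty$,

$$m_k\ge C^{-1}L_k\Delta_k\min\{r_k,m_{k+1}\}\ge16\min\{r_k,m_{k+1}\}.$$

Suppose that $m_k<r_k$ for some large $k$. Then $m_{k+1}\le m_k/16<r_{k+1}$. By induction, $m_{k+l}\le16^{-l}r_k$ for all $l$, which contradicts (12). Therefore

$$m_k\ge r_k\qquad\text{for all large }k.\tag{13}$$

*Step 4: Convergence of the directions.* For $n>k$, equations (2) and (7) give

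$$z_{k,n}(s_k)=e^{\int_{s_{k+1}}^{s_k}\lambda_{k,n}}\,z_{k,n}(s_{k+1})+\int_{s_{k+1}}^{s_k}\frac{\gamma L_k}{D_k(t)}\,e^{\int_t^{s_k}\lambda_{k,n}}\,e^{-x_{k,n}(t)/r_k}\,z_{k+1,n}(t)\,dt.$$

By (9), each exponential factor is $1+O(\Delta_k)$, uniformly in $n$. We also have $z_{k,k}(s_k)\le Cr_k^2$. Put $g_k=\gamma L_k\int_{s_{k+1}}^{s_k}dt/D_k(t)>0$. Summing over $n$ and using (10), (11) and (13), we find

$$\|y_k-g_ky_{k+1}\|_1\le Cr_k^2+C\Delta_kg_km_{k+1}\le C\Delta_k\max\{m_k,\,g_km_{k+1}\}.$$

For non-zero vectors $p$ and $q$, the distance between $p/\|p\|$ and $q/\|q\|$ is at most $2\|p-q\|/\max\{\|p\|,\|q\|\}$. Hence

$$\|y_k/m_k-y_{k+1}/m_{k+1}\|_1\le C\Delta_k.$$

Since $\sum\Delta_k<\infty$, the unit vectors $y_k/m_k$ converge in $\ell^1$ to a unit vector. But the $n$-th coordinate of $y_k$ vanishes once $k>n$, so the limit is zero. This contradiction completes the proof. ∎

## Appendix C. Proofs for Results in Section 4

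### C.1. An Intermediate Lemma

The next lemma is a local version of the Lebesgue property studied by Jouini, Schachermayer and Touzi (2006) and Delbaen (2009). We prove it directly from Ekeland's (1974) principle: if $F$ is continuous and bounded below on a complete metric space and $\delta>0$, then some $y$ satisfies $F(y')\ge F(y)-\delta\,d(y,y')$ for all $y'$.

**Lemma 3.** *Let $F$ be a convex function on a closed ball $D\subset\ell^\infty$. Suppose that there is a bounded map $q:D\to\ell^1$ such that*

$$\frac d{ds}\Big|_{0^+}F(y+s(y'-y))=\langle y'-y,q(y)\rangle\qquad(y,y'\in D).$$

*If $x_m\to x$ coordinatewise in $D$, then $F(x_m)\to F(x)$.*

*Proof.* The tangent inequality $F(y')\ge F(y)+\langle y'-y,q(y)\rangle$ shows that $F$ is Lipschitz and that $\liminf F(x_m)\ge F(x)$. Suppose that $F(x_m)\ge F(x)+2\epsilon$ along a subsequence, where $\epsilon>0$. Let $R$ be the diameter of $D$.

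Passing to a further subsequence, assume that $q_m=q(x_m)$ converges coordinatewise to some $\bar q\in\ell^1$. By one more extraction, there are pairwise disjoint finite sets $A_m$ such that the $\ell^1$ norm of $q_m-\bar q$ outside $A_m$ tends to zero. After discarding finitely many terms, the $\ell^1$ norm of $\bar q$ on $\bigcup A_m$ is at most $\epsilon/R$.

Let $y_n$ equal $x_m$ on $A_m$ for every $m\ge n$, and equal $x$ elsewhere. Then $y_n\in D$ and $y_n\to x$ coordinatewise. Any finite convex combination $y$ of the $y_n$ agrees with $x_m$ on $A_m$ for all large $m$. Therefore

$$\langle y-x_m,q_m\rangle\to\langle y-x,\bar q\rangle\ge-\epsilon.$$

The tangent inequality at $x_m$ gives $F(y)\ge F(x)+\epsilon$. This bound extends to the norm-closed convex hull $D'$ of the $y_n$.

Apply Ekeland's principle on $D'$ with $\delta<\epsilon/R$. The resulting point $y$ satisfies $\langle y_n-y,q(y)\rangle\ge-\delta R$ for all $n$. Letting $n\to\infty$, we obtain

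$$F(x)\ge F(y)+\langle x-y,q(y)\rangle\ge F(x)+\epsilon-\delta R>F(x),$$

a contradiction. ∎

### C.2. Proof of Theorem 3

Fix $o\in\Theta$ and put $g_0=f_0+1$. We have $g_0-\log w\ge1$ and, by (1), $\inf g_0/w>0$. Hence $g_0\ge\log w+cw$ for some $c>0$. By continuity, there are $\rho\in(0,c/4]$ and $K>0$ such that $\|\partial H\|\le K$ on

$$U=\{(f,P)\in M:\ \|f-g_0\|\le2\rho,\ \ \|P-P_0\|\le(2+w(o))\rho\}.$$

Every function $f$ with $\|f-g_0\|\le2\rho$ is continuous, since $\Theta$ is discrete, and satisfies $f\ge\log w+cw/2$. Under the identification $f\mapsto f/w$, the first factor of $U$ is thus a full ball of $\ell^\infty(\Theta)$. So Lemma 3 applies to $-H(\cdot,P)$. Also, $H$ is $K$-Lipschitz in $P$ on $U$. For states in $U$ with $f_m\to f$ pointwise, these two facts give

$$\limsup_m|H(f_m,P_m)-H(f,P)|\le K\limsup_m\|P_m-P\|.\tag{14}$$

Let $U_1\subset U$ be the set of states within distance $\rho$ of $(g_0,P_0)$.

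*Step 1: A linear bound on escaping mass.* Let finite sets $\Theta_N$ increase to $\Theta$. For a bounded sequence of signed measures $\nu_m$, put

$$\Lambda(\nu_m)=\lim_{N\to\infty}\limsup_{m\to\infty}\int_{\Theta\setminus\Theta_N}w\,d|\nu_m|.$$

We claim that, for any sequence $(f_m,P_m)$ in $U_1$ with $b_m=b(f_m,P_m)$,

$$\Lambda(b_m)\le C_1\Lambda(P_m),\qquad C_1=2K(1+w(o))/\rho.\tag{15}$$

Write $\sigma=\Lambda(P_m)$, and note that $\sigma\le\rho$. Choose a subsequence and integers $N_m\to\infty$ along which $\int_{\Theta\setminus\Theta_{N_m}}w\,d|b_m|$ tends to the left-hand side of (15). We may also assume that $f_m\to f$ and $P_m\to\bar P$ pointwise.

We have $\|\bar P-P_0\|\le\rho$ and $\limsup\|P_m-\bar P\|\le\sigma$. In particular, $0\le1-\bar P(\Theta)\le\sigma$. The probability measure $P=\bar P+(1-\bar P(\Theta))\delta_o$ therefore satisfies

$$(f,P)\in U,\qquad\limsup\|P_m-P\|\le(1+w(o))\sigma.$$

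Let $\xi_m=-\rho\,w\operatorname{sign}(b_m)$ outside $\Theta_{N_m}$, and let $\xi_m=0$ on $\Theta_{N_m}$. By concavity,

$$\rho\int_{\Theta\setminus\Theta_{N_m}}w\,d|b_m|\le H(f_m,P_m)-H(f_m+\xi_m,P_m).$$

Both $f_m$ and $f_m+\xi_m$ tend to $f$ pointwise. Applying (14) to each term proves (15).

*Step 2: Compactness of the Euler polygons.* Let $X^m_t=(f^m_t,P^m_t)$ be the polygons (3) started at $(g_0,P_0)$. On $[0,\rho/K]$ they are $K$-Lipschitz and stay in $U_1$. The function $v(t)=\Lambda(P^m_t)$ is Lipschitz, and it equals $\Lambda(P^m_{[t]_m})$. From (3), the reverse Fatou lemma, dominated convergence and (15),

$$v(t)\le C_1\int_0^tv(s)\,ds.$$

Hence $v\equiv0$.

By the Arzelà–Ascoli theorem and a diagonal argument, a subsequence of the polygons converges at every $t$ and $\theta$ to a curve $(\bar f_t,P_t)$. This curve is $K$-Lipschitz in norm. Since $v\equiv0$, the convergence $P^m_t\to P_t$ holds in norm. In particular, $(\bar f_t,P_t)\in U_1$. Compatibility gives $b(f,P)\ge-P$, so $P_t\ge e^{-t}P_0$. Under (a), every $P_t$ therefore has full support.

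*Step 3: Passage to the limit.* Let $(f_m,P_m)\in U_1$, with $f_m\to f$ pointwise and $P_m\to P$ in norm. Under (a), suppose also that $P$ has full support. Write $(a_m,b_m)$ and $(a,b)$ for the symplectic variations at $(f_m,P_m)$ and $(f,P)$. We claim that

$$b_m(\theta)\to b(\theta),\qquad a_m(\theta)-a_m(o)\to a(\theta)-a(o)\qquad(\theta\in\Theta).\tag{16}$$

By (14), the concave functions $s\mapsto H(f_m+s\mathbf 1_\theta,P_m)$ converge pointwise on an open interval around $0$. Their limit is differentiable at $0$, so their derivatives at $0$ converge. This proves the first part of (16).

Under (a), the same argument applied to the convex functions $s\mapsto H(f_m,P_m+s(\delta_\theta-\delta_o))$ proves the second part. Under (b), consider instead $s\mapsto H(f_m,(1-s)P_m+s\delta_\theta)$ for small $s\ge0$. These functions converge by (14). By uniform continuity of $\partial H$, their difference quotients at $0$ approach their derivatives uniformly in $m$. Hence $\langle a_m,\delta_\theta-P_m\rangle\to\langle a,\delta_\theta-P\rangle$. Subtracting the same statement for $o$ completes the proof of (16).

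Put $g_t=\bar f_t-\bar f_t(o)+g_0(o)$. By (16) and dominated convergence in (3), the identities

$$g_t=g_0+\int_0^t\big[a(\bar f_s,P_s)-a(\bar f_s,P_s)(o)\big]ds,\qquad P_t=P_0+\int_0^tb(\bar f_s,P_s)\,ds$$

hold at every $\theta$. The integrands are continuous in norm, so $(g_t,P_t)$ is $C^1$ in norm. After shortening the interval, we have $g_t\ge\log w+cw/2$.

*Step 4: The additive constant.* Compatibility implies $\langle1,b\rangle=0$, so $H$ is unchanged when a constant is added to $f$ within $M$. The same is then true of $b$ and of $a-a(o)$. It remains to choose the constant to be added to $g_t$.

Let $\ell(t)=\sup_\Theta(\log w-g_t)$. Then $(g_t+\alpha,P_t)\in M$ exactly when $\alpha\ge\ell(t)$. Since $g_t(o)$ is constant and $\log w-g_t\le-cw/2$, the supremum can be restricted to a fixed set on which $w$ is bounded. Hence $\ell$ is continuous, and so is

$$F(t,\alpha)=a\big(g_t+\max\{\alpha,\ell(t)\},\,P_t\big)(o).$$

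By Peano's theorem in one dimension, the equation $\dot\alpha=F(t,\alpha)$ has a local solution with $\alpha(0)=-1\ge\ell(0)$.

Compatibility at $(g_t+\ell(t),P_t)$ gives

$$g_t+\ell(t)+s\big(\dot g_t+F(t,\ell(t))\big)\ge\log w\qquad(0\le s\le1).$$

Therefore $\ell(t+s)\le\ell(t)+sF(t,\ell(t))+o(s)$. Wherever $\alpha<\ell$, the upper right derivative of $\ell-\alpha$ is thus non-positive. It follows that $\alpha\ge\ell$ throughout.

The curve $(g_t+\alpha(t),P_t)$ therefore lies in $M$, starts at $(f_0,P_0)$, and satisfies $\dot X=\partial H(X)$. It conserves $H$ by Proposition 1. ∎
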